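\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}

\title{A Short Proof that Dataset Distillation Encodes\\ Low-Dimensional Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dataset distillation replaces a training set by a few synthetic points. Kinoshita, Nishikawa and Toyoizumi (2026) analyzed it for a two-layer ReLU network of width $L$ that learns a degree-$p$ polynomial of $r$ directions in $\R^d$. They showed that distilled data of size $\tilde\Theta(r^2d+L)$ suffice to retrain a network that generalizes. We give a short, self-contained proof of this result for the same algorithm. The main step is to show that the retrained neurons can represent the target. We deduce this from a first-moment estimate and a dimension-free stability property of Gaussian polynomials. The proof needs no covering arguments, no evaluation of spherical integrals and no lemmas from the feature-learning literature. It also gives a stronger statement: the width term improves from $\sqrt{r^{3p}/L}$ to $\sqrt{r^{p}/L}$, and the number of random neurons used during distillation scales as $d^2$ instead of $d^4$.
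\end{abstract}

\section{Introduction}

\subsection{Background}
\emph{Dataset distillation} (DD) optimizes a small synthetic dataset so that training on it has nearly the same outcome as training on the real data \citep{wang,zhao}. A basic question is how small this dataset can be when the task has low-dimensional structure.

\citet{knt}, henceforth KNT, gave an answer for Gaussian multi-index models. One step of gradient matching moves random synthetic inputs close to the relevant subspace. About $r^2$ such inputs then suffice to retrain the first layer, and $O(L)$ synthetic labels suffice for the second.

Their proof is long. It evaluates four families of tensor-valued spherical integrals at every order, proves uniform concentration with nets, and bounds the error of a retrained neuron in all moments up to order $4p$. It then adapts a chain of lemmas from \citet{dls}, and a separate chain from \citet{nsows} for a single distilled point. We show that most of this work can be avoided.

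\subsection{Contributions}
\begin{itemize}
\item We prove all the theorems in the main result section of KNT, using only the textbook facts listed in Appendix~\ref{app:tools}.
\item We replace the high-moment analysis of the retrained neurons by the first-moment bound \eqref{eq:first} and Lemma~\ref{lem:stable}. We replace the spherical integrals by a parity argument.
\item We obtain weaker hypotheses and a smaller error (Table~\ref{tab}), with an explicit remainder and a weight decay that does not depend on the sample.
\end{itemize}

\begin{table}[t]
\centering
\caption{Sizes sufficient for the excess risk to be at most the width term plus $o_d(1)$. Logarithms are omitted, as is a factor $\lambda_{\min}^{-2}$ in the columns $d$, $N$ and $LJ$ of both rows.}
\label{tab}
\smallskip
\begin{tabular}{lccccc}
\toprule
 & Points $M_1$ & Dimension $d$ & Samples $N$ & Neurons $LJ$ & Width term\\
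\midrule
KNT & $r^2$ & $r^{8p+3}$ & $r^{8p+1}d^4$ & $r^{8p+1}d^4$ & $\sqrt{r^{3p}/L}$\\
This paper & $r^2$ & $r^{p+2}$ & $r^{p}d^4$ & $r^{p}d^2$ & $\sqrt{r^{p}/L}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}
Performance matching is due to \citet{wang}, gradient matching to \citet{zhao}, and distillation in successive phases to \citet{chen-prog}. Earlier bounds on the size of a distilled set concern linear and kernel models \citep{izzo,maalouf,chen-krr}. KNT's proof is the only one we know of for the theorem treated here.

We keep several of its ideas: the formula for the mean retrained neuron, the control of sign changes by angles, the telescoping of teacher gradients, and the use of collinear inputs in the second phase. From \citet{dls} we take the Hermite expansion of the gradient and the plan of inverting a moment matrix, sampling neurons, and applying a Rademacher bound. The sampling step is Maurey's argument, as used by \citet{barron}. Each of these steps is proved here in the form we need.

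Lower-bounding a quadratic form on an event of constant probability, with no control outside it, is the idea of the small-ball method \citep{mendelson}. Hypercontractivity and Hermite expansions are standard tools for the stability of polynomials; see \citet{gjw} for the case of correlated Gaussian inputs. Our contribution is to use these ideas to shorten the analysis of DD.

\paragraph{Organization} Sections~\ref{sec:prelim} and~\ref{sec:setting} describe the algorithm. Section~\ref{sec:main} states the results and derives those of KNT from them, and Section~\ref{sec:disc} compares the proofs. The appendices contain the full argument.

\paragraph{Notation} We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^q}=(\E\|X\|^q)^{1/q}$. The root mean square over the training sample is $\|\cdot\|_N$. The ReLU is $\sigma$, and $\sigma'(t)=\one_{t>0}$. Positive constants $C,c$ may change from line to line. They depend only on the quantities $p,\zeta,\kappa,h$ introduced below, which KNT also treat as fixed. Tildes on $O,\Omega,\Theta$ hide polylogarithmic factors. Throughout, $N\ge d\ge2$.

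\section{Preliminaries}\label{sec:prelim}

\subsection{General Strategy}
Training is split into phases, each with its own synthetic dataset. In each phase a \emph{teacher} trains on the real data and a \emph{student} takes one gradient step on the synthetic data. A distillation rule compares the two and updates the synthetic data. A reference network is then \emph{retrained} on the result.

\subsection{Distillation Algorithms}
\begin{definition}[One-step gradient matching, GM]
For each of $J$ initial states, let $G_j^{Tr}$ be the sum of the teacher's gradients and $G_j^S$ the student's gradient. GM updates the synthetic data by one gradient step on $1-\frac1J\sum_{j}\ip{G_j^{Tr}}{G_j^S}$, with step size $\eta^D$ and weight decay $\lambda^D$. For first-layer gradients the inner product is divided by the width $L$.
\end{definition}

\begin{definition}[One-step performance matching, PM]
Evaluate the teacher's regularized loss at the parameter reached by the student's step. PM runs gradient descent on this function of the synthetic data.
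\end{definition}

\section{Problem Setting and Assumptions}\label{sec:setting}

\subsection{Task Setup}
\begin{assumption}\label{as:task}
The sample consists of $N$ independent copies $(x_n,y_n)$ of $(x,f^*(x)+\nu)$, where $x\sim N(0,I_d)$ and $\nu$ is independent and uniform on $\{\pm\zeta\}$. The target $f^*$ is a polynomial of degree $p$ with $\E f^*(x)^2=1$. It satisfies $f^*(x)=f^*(\Pi x)$, where $\Pi$ is the orthogonal projection onto an $r$-dimensional subspace $S^*$. The matrix $H=\E\nabla^2f^*(x)$ has range $S^*$.
\end{assumption}
Let $\lambda_{\min}$ and $\lambda_{\max}$ be the smallest and largest nonzero singular values of $H$, and let $\kappa=\lambda_{\max}/\lambda_{\min}$.

\subsection{Trained Model}
The network is $\sum_{i=1}^La_i\sigma(\ip{w_i}{x}+b_i)$ with $L$ even. The loss is half the mean squared error.

\begin{assumption}\label{as:init}
An initial network has zero biases and consists of $L/2$ independent pairs of neurons. The neurons of a pair share a weight uniform on $S^{d-1}$ and have opposite output weights $\pm1$. The reference network, the $J$ networks used for matching, the initial synthetic data of the first phase and the sample are independent.
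\end{assumption}

\begin{assumption}\label{as:h}
In the first phase the student replaces $\sigma$ by a $C^2$ function $h$ with $h''>0$ on $[-1,1]$.
\end{assumption}

KNT draw weights from $N(0,I_d/d)$ and normalize them in their proofs. Remark~\ref{rem:gauss} covers the unnormalized version.

\subsection{Optimization Dynamics and Algorithms}\label{sec:alg}
The labels are first replaced by $\bar y_n=y_n-\alpha-\ip{\gamma}{x_n}$, where $\alpha=\frac1N\sum_ny_n$ and $\gamma=\frac1N\sum_ny_nx_n$.

\paragraph{First phase, $t=1$} The synthetic inputs start at independent uniform points $u_1,\dots,u_{M_1}\in S^{d-1}$. Their labels $\tilde y_m>0$ are independent of the inputs and are not updated. An initial network is identically zero for any activation. At a neuron $(a,w)$, the teacher's gradient is therefore $-a\,g_N(w)$, where
\[
g_N(w)=\frac1N\sum_n\bar y_nx_n\sigma'(\ip w{x_n}),
\]
and the student's is $-\frac a{M_1}\sum_m\tilde y_mh'(\ip w{u_m})u_m$. Let $w'_1,\dots,w'_{J^*}$ be the $J^*=LJ/2$ independent weights used for matching. With $\lambda_1^D=1/\eta_1^D$, GM returns $\mathcal D_1^S=\{(\tilde x_m,\tilde y_m)\}$, where
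\begin{equation}\label{eq:distil}
\tilde x_m=\frac{\eta_1^D\tilde y_m}{M_1}G(u_m),\qquad G(u)=\frac1{J^*}\sum_jA_u(w'_j)\,g_N(w'_j),
\end{equation}
and $A_u(w)=h'(\ip wu)I+h''(\ip wu)\,wu^\top$. Retraining takes one step on $\mathcal D_1^S$ from the reference network $(a_i^{(0)},w_i^{(0)})_i$, with step size $\eta_1^R$ and weight decay $1/\eta_1^R$. It gives
\begin{equation}\label{eq:retrain}
w_i^{(1)}=\frac{\eta_1^Ra_i^{(0)}}{M_1}\sum_m\tilde y_m\tilde x_m\,\sigma'(\ip{w_i^{(0)}}{\tilde x_m}).
\end{equation}

\paragraph{Second phase, $t=2$} Draw fresh biases $b\sim N(0,I_L)$. Put $\phi(x)=(\sigma(\ip{w_i^{(1)}}x+b_i))_{i\le L}$ and $f_a=\ip a\phi$. The teacher takes $\xi$ gradient steps of size $\eta$ on
\[
\cJ(a)=\tfrac12\|f_a-\bar y\|_N^2+\tfrac\lambda2\|a\|^2,
\]
starting from $0$ or from a point of $\{\pm1\}^L$. Its last iterate is $a^*$.

The second synthetic set $\mathcal D_2^S$ has fixed inputs $\hat x_1,\dots,\hat x_{M_2}$ and trainable labels $\hat y$. Let $\tilde K$ be the matrix with columns $\phi(\hat x_m)$. GM uses initial states $a_{(1)},\dots,a_{(J)}\in\{\pm1\}^L$ and, as in KNT, starts the labels at $\frac1J\sum_j\tilde K^\top a_{(j)}$. The student in PM starts at $0$. Retraining is unregularized gradient descent on $\mathcal D_2^S$ from $a=0$, with a single step in the case of PM.

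Performance is measured on a fresh sample by
\[
\cR(a)=\E_{x,y}\big|\alpha+\ip\gamma x+f_a(x)-y\big|.
\]
The affine term undoes the preprocessing, as in Algorithm~1 of \citet{dls}. KNT leave it implicit, but it is needed whenever $f^*$ has a nonzero affine part.

\section{Main Result}\label{sec:main}
Assumptions~\ref{as:task}--\ref{as:h} are in force. The statements in this section carry the same numbers as their counterparts in KNT. The errors are expressed through
\[
\Delta=\frac r{d^2}+\sqrt{\frac dN}+\frac1{\sqrt{dJ^*}},\qquad
\eps=\frac{d^{3/2}\Delta}{\lambda_{\min}}=\frac1{\lambda_{\min}}\Big(\frac r{\sqrt d}+\frac{d^2}{\sqrt N}+\frac d{\sqrt{J^*}}\Big).
\]

\subsection{Structure Distillation and Memory Complexity}

\begin{theorem}[Latent structure encoding]\label{th:1}
There is a number $c_d\in[c/d,C/d]$, determined by $d$ and $h$, such that for every $\iota\ge2$, with probability at least $1-M_1e^{-\iota}$,
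\[
\|G(u_m)-c_dHu_m\|\le C\iota^C\Delta\qquad\text{for all }m\le M_1 .
\]
\end{theorem}
By \eqref{eq:distil}, each distilled input is a multiple of $Hu_m\in S^*$ up to this error. KNT obtain the same statement with $\sqrt{d/J^*}$ in place of $1/\sqrt{dJ^*}$.

\begin{theorem}[Generalization]\label{th:2}
Let the $\tilde y_m^2$ be independent with law $\chi(d)$. Suppose that $M_1\ge Cr^2$ and $\eps\le c/\sqrt r$. Fix $R\ge4\sqrt{\log d}$, and choose step sizes with $\eta_1^D\eta_1^R=M_1/(c_d\lambda_{\max}R)$. There is a deterministic $\lambda>0$ such that, if $\eta\le1/(\lambda+CrL)$ and $\xi\ge C\log(Ld)/(\eta\lambda)$, then with probability at least $0.99$,
\begin{equation}\label{eq:main}
\cR(a^*)-\zeta\le C(\sqrt r\,R)^p\Big(\frac1{\sqrt L}+\eps\Big).
\end{equation}
\end{theorem}

\paragraph{Recovering the bound of KNT} The precise form of their theorem (Theorem~D.1) assumes $M_1\ge\tilde\Omega(r^2)$ and
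\[
d\ge\tilde\Omega(r^{8p+3}\lambda_{\min}^{-2}),\qquad N,J^*\ge\tilde\Omega(r^{8p+1}\lambda_{\min}^{-2}d^4).
\]
With hidden factor $C\log^{p+2}d$, these conditions give $\eps\le c\,r^{-4p-1/2}(\log d)^{-p/2-1}$, so Theorem~\ref{th:2} applies. For $R=4\sqrt{\log d}$, the right side of \eqref{eq:main} is $\tilde O(\sqrt{r^p/L})+O(1/\log d)$. This implies their bound
\[
\cR(a^*)-\zeta\le\tilde O\Big(\sqrt{dr^{3p}/N}+\sqrt{r^{3p}/L}+N^{-1/4}\Big)+o_d(1).
\]
Their own step sizes correspond to $R=\tilde\Theta(r)$. That choice is also covered, and it yields their factor $r^{3p}$.

\begin{theorem}[One point for a single index]\label{th:3}
Let $r=M_1=1$, let $\tilde y_1$ be a nonzero constant, and condition on a $u_1$ with $1/s\le\sqrt d\,\|\Pi u_1\|\le s$. Suppose that $\eps\le c/s^3$. Fix $R\ge4\sqrt{\log d}$ and take $\eta_1^D\eta_1^R=\sqrt d/(2s\tilde y_1^2c_d\lambda_{\max}R)$. Then the conclusion of Theorem~\ref{th:2} holds with right side $C(s^2R)^p(L^{-1/2}+s\eps)$.
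\end{theorem}
In KNT's single-index theorem the link function is fixed, $s$ is polylogarithmic, and $N,J\ge\tilde\Omega(d^4)$. Our bound is then $\tilde O(L^{-1/2})+o_d(1)$, which implies theirs.

\subsection{Distillation of Second Phase $t=2$}

\begin{assumption}[Regularity]\label{as:reg}
The matrix $\tilde K$ has the largest attainable rank. That is, its columns span $V=\mathrm{span}\{\phi(x):x\in\R^d\}$.
\end{assumption}

\begin{theorem}\label{th:4}
Add Assumption~\ref{as:reg} to the hypotheses of Theorem~\ref{th:2} or~\ref{th:3}. For both GM and PM there are step sizes and finite iteration counts such that retraining on $\mathcal D_1^S$ and then on $\mathcal D_2^S$ attains the same risk bound with the same probability.
\end{theorem}

\begin{theorem}\label{th:5}
Almost surely, Assumption~\ref{as:reg} can be met with at most $L+2$ inputs on one line through the origin. Hence the distilled data, together with $(\alpha,\gamma)$, can be stored in $O(r^2d+L)$ real numbers.
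\end{theorem}
As in KNT, the reference initialization and its biases are not counted as data.

\subsection{Proof Sketch}
\paragraph{(i) Feature extraction at $t=1$} The population gradient is $Hw/\sqrt{2\pi}$ plus a remainder that is odd in $w$. Oddness removes the constant part of $A_u(w)$, and Cauchy--Schwarz bounds what is left. The points $u_m$ and the weights $w'_j$ are independent of the sample, so pointwise moment bounds control the sampling error.

\paragraph{(ii) Retraining at $t=1$} After a fixed linear map and a scalar rescaling, a retrained neuron is within a small constant of a standard Gaussian vector in $S^*$, except on an event of small constant probability. Such a perturbation cannot shrink the $L^2$ norm of a polynomial of degree at most $p$ by more than half, whatever the dimension. The moment matrices of the neurons are therefore bounded below. The exceptional neurons are simply not used.

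\paragraph{(iii) Learning and distillation at $t=2$} Inverting the moment matrices gives a second layer of small norm that fits the target. Every near-minimizer of $\cJ$ then generalizes. The teacher, GM and PM all produce near-minimizers.

\section{Discussion and Conclusion}\label{sec:disc}

\paragraph{Comparison with Prior Works} A retrained neuron depends discontinuously on the distilled inputs, through the indicators in \eqref{eq:retrain}. An indicator that changes with probability $\theta$ contributes $\theta^{1/j}$ to an $L^j$ norm. KNT need $j=4p$, which is the source of the powers $r^{8p}$ in their hypotheses. Lemma~\ref{lem:stable} asks only for closeness in probability, so $j=1$ suffices. In $L^1$ the dependence on the inputs is Lipschitz, and the condition $M_1\gtrsim r^2$ comes from the variance of an average. This one change both shortens the argument and weakens the hypotheses.

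\paragraph{Limitations} The setting is still that of Gaussian inputs, a polynomial target and a well-conditioned $H$, and the sample size still scales as $d^4$. Fewer than $r$ distilled inputs cannot span $S^*$, and we do not decide whether $O(r)$ suffice. We do not treat the alternative ReLU update in Appendix~C of KNT, which is not used in their main theorems.

\begin{thebibliography}{99}
\bibitem[Barron(1993)]{barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39(3), 1993.
\bibitem[Chen et~al.(2024a)]{chen-prog} X.~Chen, Y.~Yang, Z.~Wang and B.~Mirzasoleiman. Data distillation can be like vodka: Distilling more times for better quality. \emph{ICLR}, 2024.
\bibitem[Chen et~al.(2024b)]{chen-krr} Y.~Chen, W.~Huang and T.-W. Weng. Provable and efficient dataset distillation for kernel ridge regression. \emph{NeurIPS}, 2024.
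\bibitem[Damian et~al.(2022)]{dls} A.~Damian, J.~D. Lee and M.~Soltanolkotabi. Neural networks can learn representations with gradient descent. \emph{COLT}, 2022. arXiv:2206.15144.
\bibitem[Gamarnik et~al.(2020)]{gjw} D.~Gamarnik, A.~Jagannath and A.~S. Wein. Hardness of random optimization problems for Boolean circuits, low-degree polynomials, and Langevin dynamics. arXiv:2004.12063.
\bibitem[Izzo and Zou(2023)]{izzo} Z.~Izzo and J.~Zou. A theoretical study of dataset distillation. \emph{NeurIPS Workshop on Mathematics of Modern Machine Learning}, 2023.
\bibitem[Kinoshita et~al.(2026)]{knt} Y.~Kinoshita, N.~Nishikawa and T.~Toyoizumi. Dataset distillation efficiently encodes low-dimensional representations from gradient-based learning of non-linear tasks. \emph{ICML}, 2026. arXiv:2603.14830.
\bibitem[Ledoux and Talagrand(1991)]{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
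\bibitem[Maalouf et~al.(2023)]{maalouf} A.~Maalouf, M.~Tukan, N.~Loo, R.~Hasani, M.~Lechner and D.~Rus. On the size and approximation error of distilled datasets. \emph{NeurIPS}, 2023.
\bibitem[Mendelson(2015)]{mendelson} S.~Mendelson. Learning without concentration. \emph{J. ACM}, 62(3), 2015.
\bibitem[Nishikawa et~al.(2025)]{nsows} N.~Nishikawa, Y.~Song, K.~Oko, D.~Wu and T.~Suzuki. Nonlinear transformers can perform inference-time feature learning. \emph{ICML}, 2025.
\bibitem[O'Donnell(2014)]{od} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[Vershynin(2018)]{versh} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Wang et~al.(2018)]{wang} T.~Wang, J.-Y. Zhu, A.~Torralba and A.~A. Efros. Dataset distillation. arXiv:1811.10959.
\bibitem[Zhao et~al.(2021)]{zhao} B.~Zhao, K.~R. Mopuri and H.~Bilen. Dataset condensation with gradient matching. \emph{ICLR}, 2021.
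\end{thebibliography}

\appendix

\section{Further Notation and Standard Facts}\label{app:tools}

We say that a bound holds \emph{typically} if it fails with probability at most $10^{-4}$. By Markov's inequality, a nonnegative random variable is typically at most $C$ times its mean. The proof of each theorem uses fewer than twenty typical events, so they hold together with probability at least $0.99$. Below, $q\ge2$.

\paragraph{Hermite polynomials} See \citet[Chapters 9 and 11]{od}. Let $x$ be standard Gaussian and $P$ a polynomial of degree at most $p$. In terms of the Hermite tensors $\He_k$,
\[
P=\sum_k\frac{\ip{\E\nabla^kP}{\He_k}}{k!},\qquad
\E P^2=\sum_k\frac{\|\E\nabla^kP\|_F^2}{k!},\qquad
\|P\|_{L^q}\le(q-1)^{p/2}\|P\|_{L^2}.
\]
The last two statements are Parseval's identity and hypercontractivity. For a unit vector $w$ we have $\ip{w^{\otimes k}}{\He_k(x)}=\He_k(\ip wx)$ and $\E[P(x)\He_k(\ip wx)]=\ip{\E\nabla^kP}{w^{\otimes k}}$. Parseval's identity, applied to the derivatives of $P$, gives
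\begin{equation}\label{eq:bern}
\E\|\nabla^jP\|_F^2=\sum_{k\ge j}\frac{\|\E\nabla^kP\|_F^2}{(k-j)!}\le p^j\,\E P^2 .
\end{equation}

\paragraph{Moments} Let $X_1,\dots,X_n$ be i.i.d.\ random vectors, $D$ a fixed matrix, $w$ uniform on $S^{d-1}$, and $\hat\Sigma=\frac1N\sum_nx_nx_n^\top$. Then
\begin{gather}
\Big\|\frac1n\sum_iX_i-\E X_1\Big\|_{L^q}\le C\sqrt{q/n}\,\|X_1\|_{L^q},\label{eq:mz}\\
\|Dw\|_{L^q}\le\sqrt{q/d}\,\|D\|_F,\qquad \|\hat\Sigma\|_{L^q}\le Cq.\label{eq:sphere}
\end{gather}
The first is the Marcinkiewicz--Zygmund inequality, which follows from symmetrization and the Khintchine--Kahane inequality \citep[Chapters 4 and 6]{lt}. For the second, the independence of $\|x\|$ and $x/\|x\|$ gives $\sqrt d\|Dw\|_{L^q}\le\|Dx\|_{L^q}\le\sqrt q\|D\|_F$. The third holds because an $N\times d$ standard Gaussian matrix has norm at most $C(\sqrt N+\sqrt d+t)$ with probability at least $1-2e^{-t^2}$ \citep[Theorem 4.4.5]{versh}.

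\paragraph{Rademacher averages} For a class $\mathcal H$ of functions of a sample point, let $\mathfrak R(\mathcal H)=\E\sup_{f\in\mathcal H}|\frac1N\sum_n\pm f(x_n,y_n)|$, with independent uniform signs. The expected uniform deviation between sample and population means over $\mathcal H$ is at most $2\mathfrak R(\mathcal H)$. Composing with a $1$-Lipschitz function that vanishes at $0$ at most doubles $\mathfrak R$ \citep[Lemma 6.3 and Theorem 4.12]{lt}. Passing to the absolutely convex hull leaves $\mathfrak R$ unchanged.

\paragraph{The target and the preprocessing} Put $T_k=\E\nabla^kf^*$. These are symmetric tensors over $S^*$ with $\|T_k\|_F^2\le k!$. Since $T_2=H$, we have $\lambda_{\max}\le\sqrt2$, and so
\begin{equation}\label{eq:small}
1/\sqrt d+\sqrt{rd/N}\le C\eps .
\end{equation}
Let $f_0=\sum_{k=2}^p\ip{T_k}{\He_k}/k!$. The preprocessed labels are
\[
\bar y_n=f_0(x_n)+\nu_n-\ell(x_n),\qquad \ell(x)=\alpha-T_0+\ip{\gamma-T_1}x .
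\]
Here $\E\alpha=T_0$ and $\E\gamma=T_1$. Also $\|\ell\|_N\le|\alpha-T_0|+\|\hat\Sigma\|^{1/2}\|\gamma-T_1\|$. By \eqref{eq:mz}, \eqref{eq:sphere}, hypercontractivity and H\"older's inequality,
\begin{equation}\label{eq:pre}
\big\|\,|\alpha-T_0|+\|\gamma-T_1\|+\|\ell\|_N\big\|_{L^q}\le Cq^C\sqrt{d/N}.
\end{equation}

\section{Proof of Main Theorems}

\subsection{$t=1$ Distillation}
In this subsection $w$ is uniform on $S^{d-1}$, and $g(w)=\E_x[f_0(x)\,x\,\sigma'(\ip wx)]$.

\begin{lemma}[Population update]\label{lem:pop}
We have $\|g(w)\|_{L^q}\le C\sqrt{q/d}$. There is $c_d\in[c/d,C/d]$, determined by $d$ and $h$, such that for every unit vector $u$,
\[
\big\|\E_w[A_u(w)g(w)]-c_dHu\big\|\le C\big(r/d^2+\|\Pi u\|^2/d\big).
\]
\end{lemma}
\begin{proof}
Let $\hat\sigma_k=\E[\sigma(Z)\He_k(Z)]$ for $Z\sim N(0,1)$. Then $\hat\sigma_2=1/\sqrt{2\pi}$. Also $\hat\sigma_k=0$ for odd $k\ge3$, because $\sigma(t)-t/2$ is even. By homogeneity, for every $z\ne0$,
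\[
\E_x[f_0(x)\sigma(\ip zx)]=\sum_{k\ge2\text{ even}}\frac{\hat\sigma_k}{k!}\|z\|^{1-k}\ip{T_k}{z^{\otimes k}}.
\]
Taking the gradient at $z=w$ gives $g(w)=\hat\sigma_2Hw+e(w)$, where $e=e_1+e_0w$ is odd in $w$ and
\[
e_1=\sum_{k\ge4\text{ even}}\frac{\hat\sigma_k}{(k-1)!}T_k(w^{\otimes(k-1)}),\qquad
e_0=-\sum_{k\ge2\text{ even}}\frac{(k-1)\hat\sigma_k}{k!}\ip{T_k}{w^{\otimes k}}.
\]
Let $\Gamma=\sum_{k\ge2}\|T_k(w)\|_F$, where $T_k(w)$ is the contraction in one index. Each further contraction with $w$ gains a factor $\|\Pi w\|\le1$. Hence $\|g\|\le C\Gamma$, $\|e_1\|\le C\Gamma\|\Pi w\|^2$ and $|e_0|\le C\Gamma\|\Pi w\|$. Now \eqref{eq:sphere} gives the first claim, and with H\"older's inequality it gives
\[
\|e_1\|_{L^2}\le Crd^{-3/2},\qquad\|e_0\|_{L^2}\le C\sqrt r/d .
\]

\emph{Remainder.} Let $t=\ip wu$ and $t'=\ip w{u'}$, where $u'$ is any unit vector. Since $\E e=0$,
\begin{align*}
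\big|\ip{u'}{\E[A_ue]}\big|&=\big|\E\big[(h'(t)-h'(0))\ip{u'}e+h''(t)\,t'\ip ue\big]\big|\\
&\le C\,\E\big[(|t|+|t'|)\|e_1\|+|tt'|\,|e_0|\big]\le Cr/d^2 .
\end{align*}

\emph{Main term.} The law of $w$ is invariant under orthogonal maps that fix $u$. Therefore
\[
\E[h'(t)w]=\mu_1u,\qquad\E[h''(t)ww^\top]=\mu_2(I-uu^\top)+\mu_3uu^\top .
\]
Taking $u'\perp u$, we read off $\mu_1=\E[t(h'(t)-h'(0))]$, $\mu_2=\E[h''(t)t'^2]$ and $\mu_3=\E[h''(t)t^2]$. All three lie in $[c/d,C/d]$, because $c\le h''\le C$ on $[-1,1]$. Thus
\[
\E[A_uHw]=(\mu_1+\mu_2)Hu+(\mu_3-\mu_2)\ip u{Hu}u .
\]
The last term has norm at most $C\|\Pi u\|^2/d$. Set $c_d=\hat\sigma_2(\mu_1+\mu_2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
Fix a unit vector $w$. The terms $f_0(x_n)+\nu_n$ of the labels contribute to $g_N(w)$ an i.i.d.\ average with mean $g(w)$. By Cauchy--Schwarz, the terms $\ell(x_n)$ contribute a vector of norm at most $\|\hat\Sigma\|^{1/2}\|\ell\|_N$. So \eqref{eq:mz}, \eqref{eq:sphere} and \eqref{eq:pre} give
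\[
\|g_N(w)-g(w)\|_{L^q}\le Cq^C\sqrt{d/N}.
\]
The $w'_j$ are independent of the sample and $\|A_u\|\le C$. By Minkowski's inequality, replacing $g_N$ by $g$ in $G(u)$ costs at most $Cq^C\sqrt{d/N}$ in $L^q$. What remains is an i.i.d.\ average over $j$. Applying \eqref{eq:mz} and Lemma~\ref{lem:pop} to it, we find for each fixed $u$ that
\begin{equation}\label{eq:G}
\|G(u)-c_dHu\|_{L^q}\le Cq^C\Delta+C\|\Pi u\|^2/d .
\end{equation}
For uniform $u$, the last term has $L^q$ norm at most $Cqr/d^2$ and is absorbed by the first. Markov's inequality with $q=\iota$ and a union bound finish the proof.
\end{proof}

\begin{remark}[Gaussian weights]\label{rem:gauss}
Write a weight with law $N(0,I_d/d)$ as $\varrho w$, with $\varrho$ independent of the direction $w$. The radius does not affect $g_N$, $g$ or the indicators in \eqref{eq:retrain}. Redefine $h$ outside $[-1,1]$ by continuing $h''$ as a constant on each side. This changes the output with probability at most $2J^*M_1e^{-d/2}$, which is negligible for parameters polynomial in $d$. Averaging $A_u(\varrho w)$ over $\varrho$ replaces $h(t)$ by $\E[h(\varrho t)/\varrho]$, whose second derivative lies in $[c,C]$. So Lemma~\ref{lem:pop} applies. The proof of \eqref{eq:G} goes through with $\|A_u\|\le C(1+\varrho)$, and nothing below changes.
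\end{remark}

\subsection{$t=1$ Retraining}
The next lemma is the key step. It allows $X'$ to be discrete and to depend on $X$ in any way.

\begin{lemma}[Stability]\label{lem:stable}
There is $\delta>0$, depending only on $p$, with the following property. Let $X$ be a standard Gaussian vector in any dimension. Let $X'$ be a random vector with $\|X'-X\|\le\delta$ on an event $E$ of probability at least $1-\delta$. Then every symmetric tensor $T$ of order $k\le p$ satisfies
\[
\big\|\one_E\ip T{X'^{\otimes k}}\big\|_{L^2}\ge\tfrac12\|T\|_F .
\]
\end{lemma}
\begin{proof}
Let $P(z)=\ip T{z^{\otimes k}}$. H\"older's inequality and hypercontractivity give
\[
\|\one_{E^c}P(X)\|_{L^2}\le\delta^{1/4}3^{p/2}\|P(X)\|_{L^2}.
\]
On $E$, Taylor's formula gives $|P(X')-P(X)|\le\sum_{j\ge1}\delta^j\|\nabla^jP(X)\|_F/j!$. By \eqref{eq:bern},
\[
\|\one_E(P(X')-P(X))\|_{L^2}\le(e^{\delta\sqrt p}-1)\|P(X)\|_{L^2}.
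\]
For small $\delta$ the two coefficients sum to at most $\frac12$, so $\|\one_EP(X')\|_{L^2}\ge\frac12\|P(X)\|_{L^2}$. Finally $\nabla^kP=k!\,T$, so $\|P(X)\|_{L^2}\ge\|T\|_F$ by Parseval's identity.
\end{proof}

Formula \eqref{eq:retrain} sees only the directions of the reference weights. Multiplying them by independent $\chi(d)$ radii, we may assume that they have law $N(0,I_d)$. From now on $w\sim N(0,I_d)$ is independent of the real and distilled data, and $\E_w$ holds those data fixed.

\begin{lemma}[Retrained neurons]\label{lem:neurons}
Put $(\rho,\eps')=(r,\eps)$ in the setting of Theorem~\ref{th:2}, and $(\rho,\eps')=(s^4,s\eps)$ in that of Theorem~\ref{th:3}. Then $w_i^{(1)}=a_i^{(0)}v(w_i^{(0)})/R$ for a map $v$ determined by $\mathcal D_1^S$. Write $\bar v=\Pi v$. Typically, there is a set $E\subset\R^d$, determined by $v$, such that:
\begin{enumerate}
\item[(a)] $\|v\|\le C\sqrt r$ and $\|v-\bar v\|\le C\eps'$ everywhere;
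\item[(b)] $\|v\|\le1$ on $E$, and $\frac1N\sum_n\E_w\big[\one_E\exp(\ip{\bar v(w)}{x_n}^2/4)\big]\le C$;
\item[(c)] $\E_w\big[\one_E\ip T{\bar v(w)^{\otimes k}}^2\big]\ge c\rho^{-p}\|T\|_F^2$ for all symmetric tensors $T$ over $S^*$ of order $2\le k\le p$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof in the setting of Theorem~\ref{th:2}]
Let $\bar H=H/\lambda_{\max}$. By \eqref{eq:distil} and \eqref{eq:retrain}, the map is
\[
v(w)=\frac1{M_1}\sum_mz_m\sigma'(\ip w{z_m}),\qquad z_m=\frac{\tilde y_m^2\,G(u_m)}{c_d\lambda_{\max}} .
\]
The vectors $z_m^\circ=\bar H\tilde y_m^2u_m$ are i.i.d.\ $N(0,\bar H^2)$, so $\E\|z_m^\circ\|^2\le r$. By \eqref{eq:G}, $\E\|z_m-z_m^\circ\|\le C\eps$. This proves (a), because $\|v\|\le\frac1{M_1}\sum_m\|z_m\|$ and $\|v-\bar v\|\le\frac1{M_1}\sum_m\|z_m-z_m^\circ\|$.

\emph{First moment.} If $z,z'\ne0$ form an angle $\theta$, then $\ip wz$ and $\ip w{z'}$ have different signs with probability
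\[
\frac\theta\pi\le\sin\frac\theta2=\frac12\Big\|\frac z{\|z\|}-\frac{z'}{\|z'\|}\Big\|\le\frac{\|z-z'\|}{\|z\|}.
\]
Hence $\E_w\|z\sigma'(\ip wz)-z'\sigma'(\ip w{z'})\|\le2\|z-z'\|$ for all $z,z'$. For fixed $w$, the vectors $z_m^\circ\sigma'(\ip w{z_m^\circ})$ are i.i.d. Since $\E_x[x\,\sigma'(\ip zx)]=z/(\sqrt{2\pi}\|z\|)$, their mean is
\[
v_0(w)=\frac{\bar H^2w}{\sqrt{2\pi}\,\|\bar Hw\|}\in S^*,\qquad\|v_0\|\le\tfrac12 .
\]
Replacing $z_m$ by $z_m^\circ$ and bounding the variance of the resulting average gives
\begin{equation}\label{eq:first}
\E\|v(w)-v_0(w)\|\le C\eps+\sqrt{r/M_1},
\end{equation}
where the expectation is over both $w$ and the data.

\emph{The set $E$.} Take $\delta$ from Lemma~\ref{lem:stable}. For a constant $K\ge\max(2,\sqrt{2\pi}\kappa^2/\delta)$, define
\[
E=\Big\{w:\ \|\Pi w\|\le K\sqrt r,\quad\|v(w)-v_0(w)\|\le\frac1{K^2\sqrt r}\Big\}.
\]
By Markov's inequality and \eqref{eq:first},
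\[
\Prob(w\notin E)\le K^{-2}+K^2\big(C\eps\sqrt r+r/\sqrt{M_1}\big).
\]
Choose $K$, and then the constants in the hypotheses of Theorem~\ref{th:2}, so that this is at most $10^{-4}\delta$. Then typically $\Prob_w(w\notin E)\le\delta$.

\emph{Proof of (b).} On $E$ we have $\|v\|\le1$ and
\[
\ip{\bar v}{x_n}^2\le2\ip{v_0}{x_n}^2+2\|v-v_0\|^2\|\Pi x_n\|^2\le\frac{\ip{v_0}{x_n}^2}{2\|v_0\|^2}+\frac{\|\Pi x_n\|^2}{2r}.
\]
Since $v_0(w)$ is independent of $x_n$, the right side is a convex combination of squares of standard normal variables. By Jensen's inequality, the average in (b) has mean at most $\E e^{Z^2/4}=\sqrt2$.

\emph{Proof of (c).} The vector $X=\Pi w$ is standard Gaussian in $S^*$. Inverting $\bar H$ on $S^*$, put $X'=\sqrt{2\pi}\|\bar Hw\|\bar H^{-2}\bar v(w)$. On $E$,
\[
\|X'-X\|=\sqrt{2\pi}\|\bar Hw\|\,\|\bar H^{-2}(\bar v-v_0)\|\le\sqrt{2\pi}\kappa^2/K\le\delta .
\]
Apply Lemma~\ref{lem:stable} to $T'=(\bar H^2)^{\otimes k}T$. It satisfies $\|T'\|_F\ge\kappa^{-2k}\|T\|_F$ and
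\[
\ip{T'}{X'^{\otimes k}}=(\sqrt{2\pi}\|\bar Hw\|)^k\ip T{\bar v^{\otimes k}}.
\]
Since $\|\bar Hw\|\le K\sqrt r$ on $E$, we obtain (c).
\end{proof}

\begin{proof}[Proof in the setting of Theorem~\ref{th:3}]
Changing the sign of $\tilde y_1$ amounts to replacing $w$ by $-w$, so let $\tilde y_1>0$. Then $v(w)=z\sigma'(\ip wz)$ with $z=\sqrt d\,G(u_1)/(2sc_d\lambda_{\max})$. The vector $z^\circ=\sqrt d\,\bar Hu_1/(2s)$ lies in $S^*$ and has norm in $[1/(2s^2),1/2]$. By \eqref{eq:G}, typically $\|z-z^\circ\|\le Cs\eps\le1/(4s^2)$. Take $E=\R^d$. Then (a) holds and $\|v\|\le1$. The rest of (b) follows from $|\ip{\bar v}{x_n}|\le\|\Pi x_n\|$. As $S^*$ is a line, the left side of (c) equals $\frac12\|\Pi z\|^{2k}\|T\|_F^2$, and $\|\Pi z\|\ge1/(4s^2)$.
\end{proof}

\subsection{$t=2$ Teacher Training}
We now treat both settings together. Put $\Lambda=(\sqrt\rho\,R)^p\ge1$, and note that $\eps\le\eps'\le1$. Work on the event of Lemma~\ref{lem:neurons} and on the following bounds, which are typical by \eqref{eq:sphere}, \eqref{eq:small} and \eqref{eq:pre}:
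\[
\|\hat\Sigma\|+|\alpha|+\|\gamma\|+\|\bar y\|_N\le C,\qquad\|\ell\|_N\le C\eps .
\]
These events involve neither the reference network nor the biases.

\begin{lemma}[A good second layer]\label{lem:approx}
Typically there is $a^\circ\in\R^L$ with
\[
\|a^\circ\|\le C\Lambda/\sqrt L,\qquad\|f_{a^\circ}-\bar y\|_N\le\tau:=\zeta+C\Lambda(L^{-1/2}+\eps').
\]
\end{lemma}
\begin{proof}
\emph{Ridge polynomials.} By (c), the positive operator $\Sigma_k:T\mapsto\E_w[\one_E\ip T{\bar v^{\otimes k}}\bar v^{\otimes k}]$ on symmetric tensors over $S^*$ has an inverse of norm at most $C\rho^p$. Put $\omega_k(w)=\one_E\ip{\Sigma_k^{-1}T_k}{\bar v^{\otimes k}}$. Then
\[
\E_w[\omega_k\bar v^{\otimes k}]=T_k,\qquad\E_w\omega_k^2=\ip{\Sigma_k^{-1}T_k}{T_k}\le C\rho^p .
\]
Pairing with $\He_k(x)/k!$ and summing over $k$ gives
\[
f_0(x)=\E_wQ_w(\ip{\bar v}x),\qquad Q_w(t)=\sum_{k=2}^p\frac{\omega_k}{k!}\|\bar v\|^k\He_k\big(t/\|\bar v\|\big),
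\]
with $Q_w=0$ if $\bar v=0$. The function $\omega=\sum_k|\omega_k|$ vanishes outside $E$. Since $\|\bar v\|\le1$ on $E$, the coefficients of $Q_w$ are at most $C\omega$ in absolute value.

\emph{An infinite network.} Fix a smooth $\vartheta:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\psi_w(t)=\vartheta(t)Q_w(Rt)$, so that $|\psi_w'|,|\psi_w''|\le CR^p\omega$. Taylor's formula reads $\psi_w(t)=\int\psi_w''(-b)\sigma(t+b)\,db$. Put $\Psi(w,b)=\psi_w''(-b)/\varphi(b)$, where $\varphi$ is the standard normal density. For $b\sim N(0,1)$ we then have $\E_{w,b}\Psi^2\le C\Lambda^2$ and
\[
f_\infty(x):=\E_{w,b}\big[\Psi(w,b)\,\sigma(\ip{v(w)}x/R+b)\big]=\E_w\psi_w(\ip{v(w)}x/R).
\]
By (a), replacing $v$ by $\bar v$ on the right changes it by at most $C\Lambda\eps'$ in $\|\cdot\|_N$. To remove the cutoff, note that $R\ge4\sqrt{\log d}$ gives
\[
|\psi_w(t/R)-Q_w(t)|\le C\omega|t|^p\one_{|t|>R}\le C\omega|t|^pe^{(t^2-R^2)/16}\le C\omega\,e^{t^2/8}/d .
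\]
By Cauchy--Schwarz in $w$ and (b), this costs at most $C\Lambda/d$. Hence $\|f_\infty-f_0\|_N\le C\Lambda\eps'$.

\emph{Sampling.} Exactly one neuron in each pair has $a_i^{(0)}=1$, and the parameters $(w_i^{(0)},b_i)$ of these $L/2$ neurons are i.i.d. Set $a_i^\circ=\frac2L\Psi(w_i^{(0)},b_i)$ for them, and $a_i^\circ=0$ for the others. Where $\Psi\ne0$ we have $\|v\|\le1$ and $|b|\le2$, so $\|\sigma(\ip v\cdot/R+b)\|_N\le C$. Conditionally on the data, therefore,
\[
\E\|a^\circ\|^2\le C\Lambda^2/L,\qquad\E\|f_{a^\circ}-f_\infty\|_N^2\le C\Lambda^2/L .
\]
Markov's inequality and $\|f_0-\bar y\|_N\le\zeta+\|\ell\|_N$ complete the proof.
\end{proof}

\begin{lemma}[Near-minimizers generalize]\label{lem:ridge}
Let $\lambda=2\tau\eps'L/\Lambda$. Typically, every $a$ with $\cJ(a)\le\min\cJ+\tau\Lambda\eps'$ satisfies
\[
\cR(a)-\zeta\le C\Lambda(L^{-1/2}+\eps').
\]
\end{lemma}
\begin{proof}
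Let $\mathcal H$ be the absolutely convex hull of the function $(x,y)\mapsto y$ and the functions $\sigma(\ip zx+b)$ with $\|z\|^2+b^2\le1$. This class does not depend on the data. By contraction,
\[
\mathfrak R(\mathcal H)\le\sqrt{(1+\zeta^2)/N}+2\sqrt{(d+1)/N}.
\]
By symmetrization and a second contraction, typically $\E|f|\le\|f\|_N+C\sqrt{d/N}$ for all $f\in\mathcal H$.

By (a), we also typically have
\begin{equation}\label{eq:weights}
\sum_i\big(\|w_i^{(1)}\|^2+b_i^2\big)\le CrL .
\end{equation}
An affine function is a difference of two ReLUs. So by Cauchy--Schwarz, the function $\alpha+\ip\gamma x+f_a(x)-y$ lies in $C(1+\sqrt{rL}\|a\|)\mathcal H$. Using homogeneity, \eqref{eq:small} and then the AM--GM inequality, we get for all $a$
\[
\cR(a)\le\|f_a-\bar y\|_N+C\eps'(1+\sqrt L\|a\|)\le\|f_a-\bar y\|_N+\frac{\eps'L}\Lambda\|a\|^2+C\Lambda\eps' .
\]
Since $t\le\tau/2+t^2/(2\tau)$ and $\eps'L/\Lambda=\lambda/(2\tau)$, this gives
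\[
\cR(a)\le\tau/2+\cJ(a)/\tau+C\Lambda\eps' .
\]
By Lemma~\ref{lem:approx}, $\min\cJ\le\cJ(a^\circ)\le\tau^2/2+C\tau\Lambda\eps'$. Hence $\cR(a)\le\tau+C\Lambda\eps'$ for every $a$ as in the statement.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:2} and~\ref{th:3}]
By \eqref{eq:weights}, the Hessian of $\cJ$ lies between $\lambda I$ and $(\lambda+CrL)I$. Each teacher step therefore multiplies $\cJ-\min\cJ$ by at most $1-\eta\lambda$. At a starting point of norm at most $\sqrt L$ we have $\cJ\le CrL^2+\lambda L$. This is at most $C(Ld)^2\tau\Lambda\eps'$, because $\tau,\eps'\ge c/\sqrt d$. After $C\log(Ld)/(\eta\lambda)$ steps,
\begin{equation}\label{eq:half}
\cJ(a^*)\le\min\cJ+\tfrac12\tau\Lambda\eps' ,
\end{equation}
and Lemma~\ref{lem:ridge} applies.
\end{proof}

\subsection{$t=2$ Distillation and Retraining}

\begin{proof}[Proof of Theorem~\ref{th:4}]
By Lemma~\ref{lem:ridge}, it suffices to show that retraining ends at a near-minimizer of $\cJ$. Let $P_V$ be the orthogonal projection onto $V$. Since $f_{P_Va}=f_a$, we have $\cJ(P_Va)\le\cJ(a)$. The student's gradient at $a$ is $\tilde K(\tilde K^\top a-\hat y)/M_2$.

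\emph{Gradient matching.} Let $a^*_{(j)}$ be the last iterate of the teacher started at $a_{(j)}$. That teacher's gradients sum to $(a_{(j)}-a^*_{(j)})/\eta$. With $\eta_2^D=M_2\eta$ and $\lambda_2^D=0$, the updated labels are
\[
\hat y=\frac1J\sum_j\tilde K^\top a_{(j)}-\frac1J\sum_j\tilde K^\top\big(a_{(j)}-a^*_{(j)}\big)=\tilde K^\top\bar a,\qquad\bar a=\frac1J\sum_ja^*_{(j)} .
\]
By convexity, $\bar a$ satisfies \eqref{eq:half}, and hence so does $P_V\bar a$. Retraining is gradient descent on $\|\tilde K^\top(a-\bar a)\|^2/(2M_2)$ from $0$. Its iterates stay in the column space $V$, where this function is strongly convex with minimizer $P_V\bar a$. For a small step size they converge geometrically to $P_V\bar a$. They therefore meet the hypothesis of Lemma~\ref{lem:ridge} after finitely many steps.

\emph{Performance matching.} One step of size $\eta_2^S$ from $0$ gives $a(\hat y)=\eta_2^S\tilde K\hat y/M_2$, a linear map onto $V$. PM thus runs gradient descent on the convex quadratic $\hat y\mapsto\cJ(a(\hat y))$, whose minimum is $\min_V\cJ=\min\cJ$. For a small step size the values converge geometrically to this minimum. Stop once the gap is at most $\tau\Lambda\eps'$. Retraining with $\eta_2^R=\eta_2^S$ returns $a(\hat y)$.

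In both cases the step size and iteration count depend on the nonzero singular values of $\tilde K$, as they do in KNT.
\end{proof}

\subsection{Construction of Initializations of $\mathcal D_2^S$}

\begin{proof}[Proof of Theorem~\ref{th:5}]
Independently of $b$, choose a vector $z$ that is orthogonal to none of the nonzero $w_i^{(1)}$. The breakpoints $-b_i/\ip{w_i^{(1)}}z$ of these neurons are almost surely distinct. Let $t_1,\dots,t_{M_2}$ consist of all the breakpoints, one smaller number and one larger number. If there are no breakpoints, take any two distinct numbers. Put $\hat x_m=t_mz$.

Suppose that $a$ is orthogonal to every column of $\tilde K$. The piecewise affine function $t\mapsto f_a(tz)$ vanishes at two points of each piece, so it vanishes identically. Its slope jumps by $a_i|\ip{w_i^{(1)}}z|$ at the breakpoint of neuron $i$. Hence $a_i=0$ whenever $w_i^{(1)}\ne0$. So $f_a$ is constant, and this constant is $0$. Thus $a\perp V$, which proves Assumption~\ref{as:reg}.

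Storing $\mathcal D_1^S$, $(\alpha,\gamma)$, $z$ and the pairs $(t_m,\hat y_m)$ takes at most $(M_1+2)(d+1)+2(L+2)$ numbers. For $M_1=\lceil Cr^2\rceil$ this is $O(r^2d+L)$.
\end{proof}

\end{document}
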